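# Dynamic Online Optimization with Limited Memory: The Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient queries per round are needed to follow the minimizer of an ill-conditioned loss when memory is limited. The losses are quadratics in $d$ variables with $w$-bit coefficients and a fixed unknown Hessian of condition number $\kappa$, as in video deblurring. For $M$ bits of memory and $K$ queries per round on average, let

$$H=1+\frac1K\min\Big\{\sqrt\kappa,\frac{d^2}{M}\Big\}.$$

In the worst case, every randomized learner has tracking error $\Omega(H)$ times the path length, and dynamic regret $\Omega(H^2)$ times the squared path length in the Hessian norm. A deterministic learner with $O(wM)$ bits matches both bounds. The main step is a lower bound for arbitrary preconditioners: whatever $M$ bits have been stored about a matrix, a new linear system still needs $\Omega(\min\{\sqrt\kappa,d^2/M\})$ matrix-vector products.

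## 1 Introduction

In dynamic online optimization, a learner chooses $x_t$ at round $t$ and then queries gradients of a new loss $f_t$. If $x_t^*$ minimizes $f_t$, the dynamic regret is

$$R_T^*=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$

Guarantees are stated in terms of the path length or the squared path length,

$$\mathcal P_T^*=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad \mathcal S_T^*=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|^2 .$$

Let the losses be $\alpha$-strongly convex and $\beta$-smooth, and put $\kappa=\beta/\alpha$. Zhang et al. [23] keep the tracking error within a constant factor of these quantities by using $O(\kappa)$ queries per round. Zhao, Zhu, Liu and Yin [24] asked whether $O(1)$ queries can do the same job. They proved a squared path length bound for online gradient descent (OGD), but its coefficient is of order at least $\beta\kappa^2$. The cost of ill-conditioning thus moves from the query count into the guarantee.

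Their motivating example is image deblurring. Frames $y_t$ arrive through a fixed blur $\Phi$, and up to a constant the least-squares loss is

$$f_t(x)=\tfrac12x^\top Ax-b_t^\top x,\qquad A=\Phi^\top\Phi,\quad b_t=\Phi^\top y_t.$$

Here one query per round is enough for a learner that first learns and stores all of $A$. For images that is too expensive, and OGD is attractive because it stores a single vector. The question is therefore how many queries a given amount of memory can save.

**We show that the number of queries per round needed to remove the effect of conditioning is $\min\{\sqrt\kappa,d^2/M\}$, up to constants and one factor of the word length in $M$.** We also determine the best guarantee for every smaller query budget; see Table 1. In particular, memory up to $d^2/\sqrt\kappa$ bits gains at most a constant factor over an accelerated method that keeps a few vectors. This covers limited-memory quasi-Newton methods, subspace recycling, sketches and learned preconditioners alike.

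*Table 1: Ratio of tracking error to movement of the minimizer, for a fixed Hessian.*

| Algo. | Memory (bits) | Avg. queries | Ratio |
|---|---|---|---|
| OGD [18, 24] | $O(wd)$ | $1$ | $O(\kappa)$ |
| Multiple gradient descent [23] | $O(wd)$ | $O(\kappa)$ | $O(1)$ |
| Long-step Nesterov [14] | $O(wd)$ | $1$ | $O(\sqrt\kappa)$ |
| Store $A$ | $O(wd^2)$ | $1$ | $O(1)$ |
| Every learner (Theorem 4) | $M$ | $K$ | $\Omega(H)$ |
| Algorithm 1 (Theorem 4) | $O(wM)$ | $K$ | $O(H)$ |

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 develops the framework for a single linear system. Section 5 gives the dynamic result, and Section 6 concludes. The proofs follow.

## 2 Related work

### 2.1 Query complexity in the static environment

Randomized matrix-vector lower bounds for linear systems were proved by Braverman et al. [4], and sharpened to $\Omega(\sqrt\kappa\log(1/\varepsilon))$ by Dereziński, Epperly and Meyer [6] and by Shamir [20]. In those results the algorithm starts with no information about the hidden matrix. A learner that has run for a long time may hold any $M$ bits about it. The memory lower bounds of [3, 15, 17] concern nonsmooth convex objectives.

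On the algorithmic side, Kelner [12] turned Dixon's $p$-adic lifting [7] into a fast approximate solver. Liu, Nguyen and Yang [13] save space in lifting by retaining only the leading digits. Eberly et al. [8] use block projections to trade stored data for products over finite fields. Our upper bound combines lifting with Hellman's checkpoints [10] and the outer-product structure of the adjugate modulo the determinant [21]. We claim no novelty for these ingredients, or for passing to a nearby matrix that is easy to invert modulo $p$.

### 2.2 Query complexity in the dynamic environment

Path length bounds for strongly convex and smooth losses appear in [18, 22, 23, 24]. Madden, Becker and Dall'Anese [14] attain tracking ratio $O(\sqrt\kappa)$ by running Nesterov's method on a stale loss, and we use their blocking scheme. Their matching lower bound is for span-restricted methods in infinite dimension, with a changing Hessian.

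Our main contribution is the lower bound. It uses the rotation argument of [4], a classical matrix distribution [5], and the standard removal of advice by solving many instances at once (see, for example, [1]). The passage to integer matrices follows the lattice-smoothing idea that Gribelyuk et al. [9] developed for linear sketches. The central new step is the exponential moment bound in Theorem 1.

## 3 Preliminaries

### 3.1 Notations and assumptions

- $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_A^2=x^\top Ax$.
- $e_1,\dots,e_d$ are the coordinate vectors.
- $c$ and $C$ are positive absolute constants, and $d$ exceeds a sufficiently large absolute constant.
- The word length is an integer $w\ge40\log_2d$, and $p=2^w$.
- The learner knows $\alpha$ and $\beta$, and $1\le\kappa=\beta/\alpha\le p$.

**Assumption 1 (Losses).** We have $f_t(x)=\frac12x^\top Ax-b_t^\top x$ on $\mathbb R^d$. The entries of $A$ and $b_t$ are integers in $[-p,p]$. The matrix $A$ is symmetric and satisfies $\alpha I\preceq A\preceq\beta I$. We call such a matrix *admissible*.

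An admissible matrix has diagonal entries at least $1$. Hence $\beta\ge1$ and $p^{-1}I\preceq A\preceq dp\,I$.

**Definition 1 (Learner).** A $(K,M)$-learner has a state of $M$ bits. At round $t$ it submits $x_t\in\mathbb R^d$. It then queries $\nabla f_t$ adaptively, updating its state after each exact answer. Query coordinates lie in $p^{-10}\mathbb Z\cap[-p^{10},p^{10}]$. It makes at most $KT$ queries in the first $T$ rounds, for every $T$. Computation between queries is unrestricted. The round number, the number of queries made in the current round, and an arbitrarily long random seed are available for free.

We use three criteria, each comparing an error $E_T$ with a variation $V_T$.

| Criterion | $E_T$ | $V_T$ | Order $r$ |
|---|---|---|---|
| (P) | $\sum_t\Vert x_t-x_t^*\Vert$ | $\mathcal P_T^*$ | 1 |
| (S) | $\sum_t\Vert x_t-x_t^*\Vert^2$ | $\mathcal S_T^*$ | 2 |
| (R) | $R_T^*$ | $\sum_{t\ge2}\Vert x_t^*-x_{t-1}^*\Vert_A^2$ | 2 |

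Criteria (P) and (S) measure the error in the recovered images. They are also the estimates from which [18, 23] derive their regret bounds. In (R), $V_T$ is twice the regret of the ideal learner that plays $x_{t-1}^*$.

**Definition 2 (Coefficient).** A learner *attains* $\Gamma$ for a criterion if, for all $T$ and all losses satisfying Assumption 1,

$$\mathbb E\,E_T\le\Gamma V_T+2^{-w}T+C_0,\tag{1}$$

where $C_0$ does not depend on $T$ or on the losses. The term $2^{-w}T$ allows for finite precision.

### 3.2 Algorithm

For an integer vector $v$ with $\|v\|_\infty\le p^8$, a query at $4pv$ returns $4pAv-b_t$. Since $\|b_t\|_\infty\le p$, this determines both $Av$ and $b_t$. A linear solver can therefore be run across several rounds.

**Algorithm 1: Blockwise tracking.**

*Require:* a linear solver that uses $Q$ products with $A$ per call.

1. Run the solver's preprocessing, if any, while submitting $0$.
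2. Divide the remaining rounds into blocks of length $h=\lceil(Q+1)/K\rceil$. Set $y_0=0$.
3. For each block $n=0,1,\dots$, with first round $t_n$:
   - Submit $y_n$ throughout the block.
   - Read $b_{t_n}$ with one query.
   - Run the solver on $Ax=b_{t_n}$ from $y_n$, using at most $K$ queries per round in all. Call the result $y_{n+1}$.

## 4 A framework for solvers with memory

### 4.1 High-level idea

At any moment, the learner's memory is a preconditioner of the following general kind.

**Definition 3 (Solver).** A $(Q,M)$-solver has two parts, which may share randomness. The first is an arbitrary map from $A$ to a string of $M$ bits. The second receives this string and a vector $b$. It makes at most $Q$ adaptive products $Av$, with $v\in\mathbb Z^d$ and $\|v\|\le p^{21}$, and outputs an estimate of $A^{-1}b$.

The lower bound has two steps.

1. Run a solver on about $d/Q$ right-hand sides. If it is accurate, then at most $d/2$ products have found many directions of small curvature.
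2. Show that, without stored information, this is exponentially unlikely in $d^2/Q$. The $2^M$ possible strings cannot compensate unless $M\gtrsim d^2/Q$.

For the second step we use a random matrix that has the same law as its inverse. We compare it with a second law whose small eigenvalues are about half as large. Every direction of small curvature in a transcript is strong evidence for the second law. A likelihood ratio has mean one, so such transcripts must be rare.

### 4.2 General framework

Put $a=(d+1)/2$. For $\gamma>0$, let $\mu_\gamma$ be the matrix generalized inverse Gaussian law on positive definite $d\times d$ matrices, with density proportional to

$$(\det G)^{-a}\exp\Big(-\frac\gamma2\operatorname{tr}(G+G^{-1})\Big).$$

We identify a subspace $V$ with a matrix of orthonormal basis vectors, and define

$$W_V=V(V^\top GV)^{-1}V^\top,\qquad\tau(V)=\operatorname{tr}W_V.$$

Minimizing a quadratic over $V$ gives

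$$b^\top(G^{-1}-W_V)b=\min_{x\in V}\|x-G^{-1}b\|_G^2.\tag{2}$$

In particular, $\tau(V)$ increases with $V$.

**Theorem 1.** Let $\gamma\ge1$ and $G\sim\mu_\gamma$. Suppose a randomized algorithm adaptively multiplies $G$ by at most $d/2$ real vectors, and let $V$ be their span. Then

$$\mathbb E\exp\big(\gamma\,\tau(V)/4\big)\le2^{\gamma d}.$$

**Remark 1.** The mean of $\operatorname{tr}G^{-1}$ is at least $(d^2-1)/(4\gamma)$, by Lemma 2. Theorem 1 says that $d/2$ adaptive products capture only $O(d)$ of this trace, except with probability $e^{-\Omega(\gamma d)}$.

**Theorem 2.** There are absolute constants $c_1,c_2\in(0,1)$ with the following property. Let $M\ge d$, and suppose that

$$Q=\big\lfloor c_1\min\{\sqrt\kappa,d^2/M\}\big\rfloor\ge1.$$

There are $\alpha\in[1,\sqrt p]$, with $\beta=\kappa\alpha$, and a random symmetric integer matrix $A$ such that the following holds. For every $(Q,M)$-solver and an independent uniform index $i$, the output $\hat x_i$ on $b=e_i$ satisfies

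$$\Pr\Big[A\text{ is admissible and }\|\hat x_i-A^{-1}e_i\|\ge\frac{c_2}{\alpha}\Big]\ge c_2.$$

The zero vector has error at most $1/\alpha$. Such a solver therefore improves on doing nothing by at most a constant factor.

**Theorem 3.** Let $1\le m\le d$ be an integer and let $A$ be admissible. There is a deterministic polynomial-time solver with $O(mdw)$ bits of working memory, including during preprocessing. Its preprocessing uses $\operatorname{poly}(d,w)$ products. Afterwards, for any integer vector $b$ with $\|b\|_\infty\le p$, it uses at most $36d/m$ products and returns $A^{-1}b$ with error at most $p^{-2}$ in both $\|\cdot\|$ and $\|\cdot\|_A$. All products are with integer vectors in $[0,p)^d$.

## 5 Optimal query complexity for ill-conditioned $f_t$

**Theorem 4.** Let $K\ge1$ and $M\ge d$ be integers, let $1\le\kappa\le p$, and put

$$H=1+\frac1K\min\Big\{\sqrt\kappa,\frac{d^2}M\Big\}.$$

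**(a)** There are $\alpha,\beta$ with $\beta/\alpha=\kappa$ for which the following holds. If a randomized $(K,M)$-learner attains $\Gamma$ for a criterion of order $r$, then

$$\Gamma\ge cH^r.$$

**(b)** For all $\alpha,\beta$ with $\beta/\alpha=\kappa$, Algorithm 1 gives a deterministic $(K,CwM)$-learner that attains $CH^r$ for all three criteria simultaneously. It makes at most $K$ queries in each round. If $M\le d^2/\sqrt\kappa$, it needs only $O(wd)$ bits.

**Corollary 1.** For each of the three criteria:

1. If $Cwd\le M\le d^2/\sqrt\kappa$, the optimal worst-case coefficient with $M$ bits is $\Theta\big((1+\sqrt\kappa/K)^r\big)$.
2. Fix $K$ and $\Gamma$. Once $\kappa$ exceeds a constant depending on them, attaining $\Gamma$ requires $\Omega_{K,\Gamma}(d^2)$ bits.

*Proof.* In the first case the minimum in $H$ is $\sqrt\kappa$, and the learner in (b) fits in $M$ bits. In the second case, (a) gives $\min\{\sqrt\kappa,d^2/M\}\le K(\Gamma/c)^{1/r}$. ∎

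**Remark 2.** Part (a) also applies to every class of strongly convex and smooth losses that contains these quadratics. Its proof allows unlimited preprocessing of $A$.

**Remark 3.** Since $R_T^*\le\frac\beta2\sum_t\|x_t-x_t^*\|^2$, part (b) gives regret $O(\beta H^2\mathcal S_T^*)$, plus additive terms as in (1). The benchmark $\beta\mathcal S_T^*$ can be up to $\kappa$ times larger than the one in (R), and we claim no matching lower bound for it.

**Remark 4.** The two parts differ by a factor $O(w)$ in memory, which is $O(\log d)$ for polynomially bounded data and condition number. Theorem 3 relies on exact integer products.

## 6 Conclusion

For a fixed ill-conditioned Hessian, the number of queries per round needed to match exact solving up to a constant is $\min\{\sqrt\kappa,d^2/M\}$, up to the word length. Acceleration is optimal until the memory reaches $d^2/\sqrt\kappa$ bits. Beyond that point, memory and queries trade off inversely. A constant query budget removes the dependence on $\kappa$ only with quadratic memory.

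## Proof of theorems

Throughout, $q=\lfloor d/2\rfloor$ and $\nu=q(d-q)$. Thus $\nu\ge(d^2-1)/4$ and $a^2-\nu\le d$.

### Proof of Theorem 1

Fix the algorithm's randomness. By orthogonalizing and adding queries, we may assume that it makes exactly $q$ orthonormal queries. For $0<\theta\le1$, define

$$\pi_\theta(G)=\mathbf 1_{G\succ0}\,(\det G)^{-a}e^{-\frac\gamma2\operatorname{tr}(G+\theta G^{-1})},\qquad Z(\theta)=\int\pi_\theta(G)\,dG.$$

**Coordinates for the transcript.** Put $G_0=G$. At step $j$, the matrix $G_{j-1}$ is the compression of $G$ to the orthogonal complement of the earlier queries. Rotate that complement so that the new query is its first basis vector. Let $y_j$ be the first column of the rotated matrix, and let $G_j$ be its lower right block.

The rotation is chosen as a measurable function of $y_1,\dots,y_{j-1}$. When these are fixed, $G_{j-1}\mapsto(y_j,G_j)$ is a linear bijection that preserves Lebesgue measure. By Fubini's theorem, $G\mapsto(y,G_q)$ also preserves Lebesgue measure, where $y=(y_1,\dots,y_q)$.

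In the final basis,

$$G=\begin{pmatrix}F&Y^\top\\Y&G_q\end{pmatrix},$$

where $F$ and $Y$ depend only on $y$, and $\tau=\tau(V)=\operatorname{tr}F^{-1}$. For $F\succ0$, put $S=G_q-YF^{-1}Y^\top$ and $\Psi=I+YF^{-2}Y^\top$. Then $G\succ0$ exactly when $S\succ0$, and

$$\det G=\det F\det S,\qquad\operatorname{tr}G^{-1}=\tau+\operatorname{tr}(\Psi S^{-1}).$$

The difference $\operatorname{tr}G-\operatorname{tr}S$ depends only on $y$.

**Comparison of the two laws.** With $I_\Psi$ as in Lemma 1, these identities give

$$P_\theta(y):=\int\pi_\theta\,dG_q=\omega(y)\,e^{-\gamma\theta\tau/2}\,I_\Psi(\theta),$$

where $\omega(y)\ge0$ does not depend on $\theta$. The matrix $S$ has dimension $d-q\ge q$, so Lemma 1 yields

$$P_{1/2}(y)\ge2^{\nu/2}e^{\gamma\tau/4}P_1(y).$$

Integrating over $y$, we obtain

$$\mathbb E\,e^{\gamma\tau/4}\le2^{-\nu/2}\,Z(1/2)/Z(1).\tag{3}$$

**The normalizing constants.** Under the density $\pi_\theta/Z(\theta)$, the matrix $G/\sqrt\theta$ has law $\mu_{\gamma\sqrt\theta}$. By Lemma 2,

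$$-\theta\,\frac{d}{d\theta}\ln Z(\theta)=\frac{\gamma\theta}2\,\mathbb E_\theta\operatorname{tr}G^{-1}\le\frac{a^2+\gamma d}2.$$

Hence $Z(1/2)/Z(1)\le2^{(a^2+\gamma d)/2}$. Substituting in (3) and using $a^2-\nu\le d\le\gamma d$ completes the proof. ∎

### Proof of Theorem 2

It suffices to treat deterministic solvers. Let $C_1$ be the constant in Lemma 3, and take $c_1=2^{-18}/C_1$. Set

$$L=\frac{\min\{\sqrt\kappa,d^2/M\}}{2C_1},\qquad\gamma=\frac dL,\qquad\Lambda=C_1L.$$

Then $Q=\lfloor2^{-17}L\rfloor\ge2^{-18}L$, $1\le\gamma\le d$, $M\le\gamma d$, and $4\Lambda^2\le\kappa$.

**The matrix.** Let $\sigma=p^{1/2}$, $s=d^3p^{1/4}$, and $\rho(X)=\exp(-\pi\|X\|_F^2/s^2)$. Draw $G\sim\mu_\gamma$. Given $G$, draw a symmetric integer matrix $A$ with

$$\Pr[A\mid G]\propto\rho(A-\sigma G).\tag{4}$$

Let $\mathcal E$ be the event that the spectrum of $G$ lies in $[1/\Lambda,\Lambda]$ and that $\|A-\sigma G\|_F\le sd$. By Lemma 4(ii), the second condition fails with conditional probability at most $3\cdot2^{-d}$. Lemmas 2 and 3 then give

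$$\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{tr}G^{-1}\big]\ge(1-3\cdot2^{-d})\Big(\frac{d^2-1}{4\gamma}-2d^2Le^{-d}\Big)\ge\frac{dL}5.\tag{5}$$

On $\mathcal E$ we have $\|A/\sigma-G\|\le d^4p^{-1/4}\le d^{-6}$. So the spectrum of $A$ lies in $[\sigma/(2\Lambda),2\sigma\Lambda]$, and $2\sigma\Lambda\le p$. Thus $A$ is admissible for $\alpha=\sigma/(2\Lambda)\in[1,\sqrt p]$. Moreover,

$$\|\sigma A^{-1}-G^{-1}\|\le2\Lambda^2d^{-6}.\tag{6}$$

**Removing the stored string.** Split $\{1,\dots,d\}$ into as few groups as possible, each of size at most $\lfloor d/(342Q)\rfloor$. There are at most $685Q\le L/160$ groups.

Fix a group $g$ and a string $z\in\{0,1\}^M$. Run the solver with string $z$ on every $e_i$ with $i\in g$, and let $y_i$ be $\sigma$ times its output. Let $U_{g,z}$ be the span of

$$y_i\quad\text{and}\quad G^j(Gy_i-e_i),\qquad i\in g,\quad0\le j<Q.$$

This subspace is a function of $G$ and of the transcript of products with $A$.

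Simulate that transcript by Lemma 5, and then query the displayed vectors in order. This uses at most $(169Q+Q+1)|g|\le d/2$ products with $G$. Theorem 1, Lemma 5 and the monotonicity of $\tau$ imply

$$\mathbb E\exp\big(\gamma\tau(U_{g,z})/4\big)\le9^d\,2^{\gamma d}.$$

Summing over $z$ and applying Jensen's inequality gives

$$\mathbb E\max_z\tau(U_{g,z})\le\frac4\gamma\big(M\ln2+d\ln9+\gamma d\ln2\big)\le16d.\tag{7}$$

From now on, $z$ is the string actually stored for $A$, and $U_g=U_{g,z}$. In particular, $y_i=\sigma\hat x_i$.

**From the trace to the error.** Let $\varepsilon_i=\|y_i-G^{-1}e_i\|$. Using the Chebyshev polynomial $T_{2Q+1}$, define

$$\phi(\lambda)=(-1)^Q\,\frac{T_{2Q+1}(\sqrt{\lambda/\Lambda})}{(2Q+1)\sqrt{\lambda/\Lambda}}.$$

This is a polynomial of degree $Q$ with $\phi(0)=1$. It satisfies $\lambda\phi(\lambda)^2\le\Lambda/(4Q^2)$ on $[0,\Lambda]$. Write $\phi(\lambda)=1+\lambda\psi(\lambda)$. For $i\in g$, the vector

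$$G^{-1}e_i+\phi(G)(y_i-G^{-1}e_i)=y_i+\psi(G)(Gy_i-e_i)$$

lies in $U_g$. Using this vector or $0$ in (2), we get on $\mathcal E$

$$e_i^\top(G^{-1}-W_{U_g})e_i\le\Lambda\min\{1,\varepsilon_i^2/(4Q^2)\}.$$

We also have $\sum_{i\in g}e_i^\top W_{U_g}e_i\le\tau(U_g)$. Summing over all indices and using (5) and (7),

$$\Lambda\sum_{i=1}^d\mathbb E\Big[\mathbf 1_{\mathcal E}\min\Big\{1,\frac{\varepsilon_i^2}{4Q^2}\Big\}\Big]\ge\frac{dL}5-16d\cdot\frac L{160}=\frac{dL}{10}.$$

So for uniform $i$, with probability at least $1/(20C_1)$, the event $\mathcal E$ holds and $\varepsilon_i\ge Q/\sqrt{5C_1}\ge cL$. In that case (6) gives, for large $d$,

$$\|\hat x_i-A^{-1}e_i\|\ge\frac{cL}{2\sigma}=\frac{c}{4C_1\alpha}.$$

This proves the theorem. ∎

### Proof of Theorem 3

Take $B=I+p^8A+pE$ from Lemma 6. Write $D=\det B$, and let $\Delta$ be the leading principal minor of order $d-1$. Both $p$ and $\Delta$ are coprime to $D$. The bounds in that lemma give

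$$D\le p^{10d},\qquad\|B^{-1}b\|<\tfrac14,\qquad\|p^8B^{-1}-A^{-1}\|\le6p^{-4}.\tag{8}$$

For the last bound, use $p^8B^{-1}-A^{-1}=-B^{-1}(I+pE)A^{-1}$.

**Lifting.** Given integer inputs $v_0,v_1,\dots$, put $r_0=0$ and

$$z_j=(r_j+v_j)\bmod p,\qquad r_{j+1}=(r_j+v_j-Bz_j)/p.$$

The residuals are integer vectors because $B\equiv I\pmod p$. Each step costs one product $Az_j$. By induction,

$$\sum_{j<n}p^jv_j=BX_n+p^nr_n,\qquad X_n:=\sum_{j<n}p^jz_j\in[0,p^n)^d.\tag{9}$$

If the inputs have $O(w)$-bit entries, so do all the residuals. To *lift a vector* means to use it as $v_0$, with all later inputs zero.

**The table.** Let $\ell=\lceil10d/m\rceil$ and $P=p^\ell$, so that $P^m\ge D$. Lift $e_d$ for $m\ell$ steps. Store $E$, $D$, $\Delta$, and the checkpoints $u_0=e_d$ and $u_i=r_{i\ell}$ for $1\le i\le m$. By (9),

$$u_i-Pu_{i+1}=Bg_i\ \text{ with }\ g_i\in\mathbb Z^d\cap[0,P)^d,\qquad\|B^{-1}u_i\|_\infty\le2.\tag{10}$$

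The vectors $g_i$ are not stored.

Write $u\sim v$ if $u-v\in B\mathbb Z^d$. Then $u_{m-i}\sim P^iu_m$. Modulo $D$, the integer $Du^\top B^{-1}v$ depends only on the classes of $u$ and $v$. Define $\chi(v)=Du_m^\top B^{-1}v$. Since $P^mu_m\sim e_d$,

$$P^{2m}\chi(u_m)\equiv De_d^\top B^{-1}e_d=\Delta\pmod D.$$

Thus $\chi(u_m)$ is a known unit modulo $D$. The group $\mathbb Z^d/B\mathbb Z^d$ has order $D$, so $\chi$ induces an isomorphism from it onto $\mathbb Z/D\mathbb Z$.

**First pass: computing $\chi(b)$.** Lift $b$ for $n=\ell+2$ steps, accumulating only the $m+1$ scalars $u_i^\top X_n$. By (9), (10) and the symmetry of $B$,

$$g_i^\top b\equiv(u_i-Pu_{i+1})^\top X_n\pmod{p^n}.$$

As $|g_i^\top b|\le dPp<p^n/2$, this determines $g_i^\top b$ exactly. Telescoping (10) gives

$$\chi(b)=DP^{-m}e_d^\top B^{-1}b-D\sum_{i<m}P^{i-m}g_i^\top b.$$

The first term has absolute value below $1/4$ by (8). Rounding the rest to the nearest integer therefore gives $\chi(b)$.

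**Second pass: recovering the solution.** Now let $n=\ell+12$. Compute the integer $y\in[0,D)$ with $y\chi(u_m)\equiv p^n\chi(b)\pmod D$, so that $yu_m\sim p^nb$. Expand

$$y=\sum_{i<m}\sum_{j<\ell}y_{ij}P^ip^j,\qquad0\le y_{ij}<p.$$

Run $n$ lifting steps with inputs $v_j=\sum_{i<m}y_{ij}u_{m-i}$ for $j<\ell$, and zero afterwards. The vector $v=\sum_jp^jv_j$ satisfies

$$v\sim yu_m\sim p^nb,\qquad\|B^{-1}v\|_\infty\le2mP.$$

Since $p$ is a unit modulo $D$, identity (9) implies $r_n\sim b$. Hence $B^{-1}b$ differs by an integer vector from

$$B^{-1}r_n=p^{-n}B^{-1}v-p^{-n}X_n.$$

Keep only the last twelve digits, $X'=\sum_{j=\ell}^{n-1}p^{j-n}z_j$. Then $B^{-1}b+X'$ is within $3mp^{-12}$ of an integer vector in every coordinate. By (8), that vector is the coordinatewise rounding $[X']$. Output $\hat x=p^8([X']-X')$. Its error satisfies

$$\|\hat x-A^{-1}b\|\le3m\sqrt d\,p^{-4}+6\sqrt d\,p^{-3}\le7\sqrt d\,p^{-3}.$$

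Since $\|A\|\le dp$, the error is at most $p^{-2}$ in both norms.

**Cost.** The two passes use $2\ell+14\le36d/m$ products. The table takes $O(mdw)$ bits. The accumulated scalars take $O(m\ell w)=O(dw)$ bits in total, and so do the other long integers. Each $v_j$ is formed when it is needed, and $X_n$ is never stored. ∎

### Proof of Theorem 4

**Part (a).** First take $\alpha=1$, $A=I$, and independent uniform $b_t\in\{\pm e_1\}$. The decision $x_t$ is made before any query to $f_t$, so $\mathbb E\|x_t-x_t^*\|\ge1$. For each criterion, $\mathbb EE_T\ge T/2$ and $V_T\le4T$. Thus $\Gamma\ge1/16$, which proves the claim when $H$ is bounded by an absolute constant.

Otherwise take $Q$, $\alpha$ and $A$ from Theorem 2, and put $h=\lfloor c_2Q/(8K)\rfloor$. We may assume that $h\ge1$, and then $h\ge cH$. Let $\delta=\lfloor p/(2h)\rfloor$. As $h\le d$ and $\alpha\le\sqrt p$, we have $u:=\delta/\alpha\ge1$.

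Divide $T=4hN$ rounds into $N$ phases. For each phase draw a fresh uniform index $i$. In round $j$ of that phase, set

$$b_t=\min\{j,4h-j\}\,\delta e_i.$$

Let $\xi_n$ be the probability that $A$ is admissible and that phase $n$ contains more than $Q$ queries. The query budget gives

$$\sum_n\xi_n\le KT/Q\le c_2N/2.$$

Fix a phase $n$ and a position $j\in\{h+1,\dots,2h\}$. We construct a $(Q,M)$-solver.

- Its shared randomness is the learner's seed and the indices of the earlier phases.
- Its stored string is the learner's state at the start of phase $n$. For inadmissible $A$, the string is arbitrary.
- Given $e_i$, it simulates the phase up to the decision in round $j$. Each gradient costs one product with the integer vector $p^{10}x$, whose norm is at most $p^{21}$.
- It outputs $x_t/(j\delta)$. If more than $Q$ products would be needed, it stops and outputs $0$.

Since $x_t^*=j\delta A^{-1}e_i$, Theorem 2 implies

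$$\Pr\big[A\text{ is admissible and }\|x_t-x_t^*\|\ge c_2hu\big]\ge c_2-\xi_n.$$

Summing over $n$ and $j$, the expected number of such rounds is at least $c_2T/8$.

For admissible $A$, every move of the minimizer has length at most $u$, and squared $A$-length at most $\delta^2/\alpha=\alpha u^2$. Also $f_t(x_t)-f_t(x_t^*)\ge\frac\alpha2\|x_t-x_t^*\|^2$. Let $U$ equal $u$, $u^2$ or $\alpha u^2$ for (P), (S) or (R), respectively. In each case $U\ge1$, $V_T\le UT$ for admissible $A$, and

$$\mathbb E\big[\mathbf 1_{A\text{ admissible}}\,E_T\big]\ge c\,h^rUT.$$

Average (1) over the admissible inputs, divide by $UT$, and let $T\to\infty$. This gives $\Gamma+2^{-w}\ge ch^r$. Since $2^{-w}\le d^{-40}$, part (a) follows.

**Part (b).** If $\sqrt\kappa\le d^2/M$, use the solver of Lemma 7. Otherwise use Theorem 3 with $m=\min\{d,\lfloor M/d\rfloor\}$. In both cases the memory is as stated, and the block length satisfies $h\le CH$.

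Let $|\cdot|$ denote either $\|\cdot\|$ or $\|\cdot\|_A$. Extend $b_t$ as a constant after round $T$, and put

$$a_n=|y_n-x_{t_n}^*|,\qquad D_n=\sum_{t=t_n+1}^{t_{n+1}}|x_t^*-x_{t-1}^*|.$$

Both solvers give $|y_{n+1}-x_{t_n}^*|\le a_n/2+p^{-2}$. Since $\|x_t^*\|\le\sqrt d\,p^2$, induction gives $\|y_n-x_{t_n}^*\|\le6\sqrt d\,p^2\le p^3$, as Lemma 7 requires.

We have $a_{n+1}\le a_n/2+D_n+p^{-2}$, and every error in block $n$ is at most $a_n+D_n$. For $r\in\{1,2\}$, Young's convolution inequality yields

$$\sum_na_n^r\le C\Big(a_0^r+\sum_n(D_n^r+p^{-2r})\Big).$$

Hölder's inequality gives $D_n^r\le h^{r-1}\sum_{t=t_n+1}^{t_{n+1}}|x_t^*-x_{t-1}^*|^r$. Each block has $h$ rounds, so

$$\sum_{t=1}^T|x_t-x_t^*|^r\le Ch^r\sum_{t=2}^T|x_t^*-x_{t-1}^*|^r+Cp^{-2}T+C_0.$$

Here $C_0$ covers the initial error and the $\operatorname{poly}(d,w)$ preprocessing rounds. Finally, $Cp^{-2}\le2^{-w}$ and $R_T^*=\frac12\sum_t\|x_t-x_t^*\|_A^2$. This proves all three criteria. ∎

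## Proof of lemmas

**Lemma 1.** Let $\Psi\succ0$ have dimension $n\ge q$, and let $\gamma>0$. Define

$$I_\Psi(\theta)=\int_{S\succ0}(\det S)^{-a}e^{-\frac\gamma2\operatorname{tr}(S+\theta\Psi S^{-1})}\,dS.$$

Then $I_\Psi(\theta)\ge\theta^{-\nu/2}I_\Psi(1)$ for $0<\theta\le1$.

*Proof.* Write $S=O\operatorname{diag}(\lambda)O^\top$ with $0<\lambda_1<\dots<\lambda_n$. Up to a constant, $dS=\prod_{i<j}(\lambda_j-\lambda_i)\,d\lambda\,dO$.

Multiply $\lambda_1,\dots,\lambda_q$ by $\theta$, keep the other eigenvalues and $O$, and call the result $S'$. This maps the region of integration injectively into itself. We have $S'\preceq S$ and $\theta S'^{-1}\preceq S^{-1}$. Hence

$$\operatorname{tr}(S'+\theta\Psi S'^{-1})\le\operatorname{tr}(S+\Psi S^{-1}).$$

The measure $d\lambda$ is multiplied by $\theta^q$, and the determinant factor by $\theta^{-aq}$. Differences among the first $q$ eigenvalues are multiplied by $\theta$, and no other difference decreases. The total factor is at least $\theta^{q+q(q-1)/2-aq}=\theta^{-\nu/2}$. ∎

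**Lemma 2.** For $\gamma>0$ and $G\sim\mu_\gamma$,

$$\nu\le\gamma\,\mathbb E\operatorname{tr}G^{-1}\le a^2+\gamma d.$$

*Proof.* For the lower bound, apply Lemma 1 with $n=d$ and $\Psi=I$, and take the left derivative at $\theta=1$.

The unordered eigenvalues have density

$$\varrho(\lambda)\propto\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{-a}e^{-\gamma(\lambda_i+1/\lambda_i)/2}.\tag{11}$$

It is locally Lipschitz and decays rapidly as any $\lambda_i$ tends to $0$ or $\infty$. Put $g_i=1/(1+\lambda_i)$ and $\varphi_i=\lambda_ig_i$. Then

$$\frac{\partial\varphi_i}{\partial\lambda_i}=g_i^2,\qquad\frac{\varphi_i-\varphi_j}{\lambda_i-\lambda_j}=g_ig_j,\qquad\varphi_i(1-\lambda_i^{-2})=1-\lambda_i^{-1}.$$

The identity $\sum_i\int\partial_i(\varphi_i\varrho)=0$ therefore reads

$$\mathbb E\Big[\sum_ig_i^2+\sum_{i<j}g_ig_j-a\sum_ig_i-\frac\gamma2\big(d-\operatorname{tr}G^{-1}\big)\Big]=0.$$

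With $\Sigma=\sum_ig_i$, this becomes

$$\gamma\,\mathbb E\operatorname{tr}G^{-1}=\gamma d+\mathbb E\Big[2a\Sigma-\Sigma^2-\sum_ig_i^2\Big]\le\gamma d+a^2.\qquad∎$$

**Lemma 3.** There is an absolute constant $C_1\ge2$ with the following property. Let $1\le\gamma\le d$, $L=d/\gamma$, $\Lambda=C_1L$ and $G\sim\mu_\gamma$. Let $\mathcal B$ be the event that some eigenvalue lies outside $[1/\Lambda,\Lambda]$. Then $\mathbb E[\mathbf 1_{\mathcal B}\operatorname{tr}G^{-1}]\le2d^2Le^{-d}$.

*Proof.* In (11), condition on $\lambda_2,\dots,\lambda_d$. The variable $u=\lambda_1/L$ has density proportional to

$$|F(u)|\,u^{-a}e^{-du/2-\gamma/(2Lu)},\qquad F(u)=\prod_{j\ge2}(u-z_j),\quad z_j=\lambda_j/L.$$

For every $z\ge0$,

$$\int_1^2\ln|u-z|\,du\ge\ln\frac{1+z}{30}.$$

Indeed, the integral is always at least $-1-\ln2$, which suffices for $z\le4$. For $z>4$ it is at least $\ln(z-2)$.

For $u\ge1$ we have $|u-z|\le u(1+z)$. Jensen's inequality thus gives $|F(u)|\le(30u)^d\int_1^2|F|$. The remaining factor of the density is at least $2^{-a}e^{-3d/2}$ on $[1,2]$, and at most $2^{-a}e^{-du/2}$ for $u\ge2$. So the normalized density is at most $(135ue^{-u/2})^d$ for $u\ge2$. For a large enough $C_1$, it follows that

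$$\mathbb E[\lambda_1\mathbf 1_{\lambda_1>\Lambda}]\le Le^{-d}.$$

The measure $(\det G)^{-a}dG$ is invariant under inversion, so $G^{-1}$ has the same law as $G$. On $\mathcal B$,

$$\operatorname{tr}G^{-1}\le d\max\{\|G\|,\|G^{-1}\|\}\le d\sum_i\big(\lambda_i\mathbf 1_{\lambda_i>\Lambda}+\lambda_i^{-1}\mathbf 1_{\lambda_i^{-1}>\Lambda}\big).$$

Taking expectations finishes the proof. ∎

**Lemma 4 (Theorem 2.1 of [2]; Lemmas 3.3 and 4.4 of [16] and the proof of the latter).** Let $\mathcal K$ be a lattice of rank $n$.

(i) If every nonzero vector of the dual lattice has length at least $\eta$, then $\mathcal K$ contains $n$ independent vectors of length at most $n/\eta$.

(ii) Suppose $\mathcal K$ contains $n$ independent vectors of length at most $l$, and $s\ge l\sqrt{\ln(6n)/\pi}$. For every $x\in\operatorname{span}\mathcal K$,

$$\frac{s^n}{2\det\mathcal K}\le\sum_{v\in x+\mathcal K}e^{-\pi\|v\|^2/s^2}\le\frac{3s^n}{2\det\mathcal K}.$$

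The points with $\|v\|>s\sqrt n$ contribute at most a fraction $3\cdot2^{-n}$ of this sum.

**Lemma 5.** Let $A$ be drawn as in (4). Suppose a deterministic algorithm makes at most $n\le d/338$ adaptive products with $A$, on integer vectors of norm at most $p^{21}$. There is a randomized simulator that makes at most $169n$ products with $G$ and satisfies, for every $G$ and every transcript $y$,

$$\Pr[\text{true transcript}=y\mid G]\le9^d\Pr[\text{simulated transcript}=y\mid G].$$

*Proof.* Call a rational subspace $V$ *separated* if every integer vector outside $V$ is at distance at least $\eta=p^{-1/8}$ from it.

Start with $V=\{0\}$. For each query, add it to $V$. Then, by a fixed rule, repeatedly add an integer vector at distance in $(0,\eta)$, until $V$ is separated. Reveal the restriction $A|_V$, which determines the answer to the query.

The covolume of $V\cap\mathbb Z^d$ is at least $1$, because its square is a positive integer. Adding an integer vector $v\notin V$ multiplies it by at most $\operatorname{dist}(v,V)$. Each query thus multiplies it by at most $p^{21}$, and each extra vector by less than $p^{-1/8}$. There are at most $168n$ extra vectors, so $\dim V\le169n$.

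Let $\mathcal K_V$ be the lattice of symmetric integer matrices that vanish on $V$. The dual of $\mathbb Z^d\cap V^\perp$ is the orthogonal projection of $\mathbb Z^d$ onto $V^\perp$. If $V$ is separated, Lemma 4(i) therefore gives a basis of $V^\perp$ made of integer vectors $u_i$ of length at most $d/\eta$. The matrices $u_iu_j^\top+u_ju_i^\top$ lie in $\mathcal K_V$ and have Frobenius norm at most $2d^2p^{1/4}$. They span all real symmetric matrices that vanish on $V$.

So Lemma 4(ii) applies to $\mathcal K_V$ with $s=d^3p^{1/4}$. Write $\rho(\mathcal X)=\sum_{X\in\mathcal X}\rho(X)$. Decomposing orthogonally along $\operatorname{span}\mathcal K_V$, we see that

$$\rho(X-\sigma G+\mathcal K_V)\tag{12}$$

changes by a factor of at most $3$ when $G$ is replaced by a symmetric matrix that agrees with it on $V$.

Consider a step that enlarges $V$ to $V'$. The matrices consistent with the history form one coset of $\mathcal K_V$. Given $G$ and the history, a subcoset $X+\mathcal K_{V'}$ has probability

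$$\frac{\rho(X-\sigma G+\mathcal K_{V'})}{\rho(X-\sigma G+\mathcal K_V)}.$$

The simulator queries $G$ on the new basis vectors of $V'$. It forms the symmetric matrix $G'$ that agrees with $G$ on $V'$ and has zero compression to $V'^\perp$. It then samples a subcoset from the displayed distribution with $G'$ in place of $G$.

By (12), the true and simulated probabilities differ by a factor of at most $9$. There are at most $d$ such steps. ∎

**Lemma 6.** Let $A$ be admissible. There is a symmetric tridiagonal integer matrix $E$, with zero diagonal and entries in $[0,p]$, such that consecutive leading principal minors of $B=I+p^8A+pE$ are coprime. Moreover, $\|I+pE\|\le3p^2$ and $\frac12p^7I\preceq B\preceq p^{10}I$. The matrix $E$ and the last two minors can be computed deterministically in polynomial time and $O(dw)$ bits, using products of $A$ with integer vectors in $[0,p)^d$.

*Proof.* The norm bounds hold for every $E$ of this form, since $\|E\|\le2p$ and $p^{-1}I\preceq A\preceq dp\,I$. Let $\Delta_k$ be the leading minor of order $k$, with $\Delta_0=1$. Then $\Delta_k\equiv1\pmod p$ and $0<\Delta_k\le p^{10d}$.

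Choose $\epsilon_k=E_{k-1,k}$ for $k=2,\dots,d$ in order. Suppose that $\gcd(\Delta_{k-2},\Delta_{k-1})=1$. The Desnanot–Jacobi identity and the symmetry of $B$ give

$$\Delta_k\Delta_{k-2}\equiv-J^2\pmod{\Delta_{k-1}},$$

where $J$ is the minor with rows $1,\dots,k-1$ and columns $1,\dots,k-2,k$. As a function of $\epsilon_k$, this minor is affine with slope $p\Delta_{k-2}$. That slope is a unit modulo $\Delta_{k-1}$.

Iwaniec [11] proved that, for $N\ge2$, any $C(\ln N)^2$ consecutive integers include one coprime to $N$. Hence some $0\le\epsilon_k\le Cd^2w^2\le p$ makes $J$ coprime to $\Delta_{k-1}$. The congruence then gives $\gcd(\Delta_k,\Delta_{k-1})=1$. We find a suitable value by trying $0,1,2,\dots$ in turn.

It remains to compute a minor within the memory bound. Work modulo each of the first $10dw$ primes larger than $d$; these are all below $p$. Compute the traces of the first $k$ powers of the leading block, one coordinate vector at a time. Newton's identities give its determinant modulo that prime. Combine the residues incrementally by the Chinese remainder theorem. All of this uses $O(dw)$ bits. ∎

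**Lemma 7.** Let $A$ be admissible with $\kappa\le d^2$, and let $b\in\mathbb Z^d$ satisfy $\|b\|_\infty\le p$. Suppose $x_0\in p^{-4}\mathbb Z^d$ and $\|x_0-A^{-1}b\|\le p^3$. With $O(dw)$ bits and $\lceil3\sqrt\kappa\rceil$ products on integer vectors with entries bounded by $p^8$, one can compute $x'\in p^{-4}\mathbb Z^d$ such that

$$|x'-A^{-1}b|\le\tfrac12|x_0-A^{-1}b|+p^{-2}$$

for both $|\cdot|=\|\cdot\|$ and $|\cdot|=\|\cdot\|_A$.

*Proof.* Put $x_{-1}=x_0$ and $\omega=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Run Nesterov's iteration

$$x_{j+1}=(I-A/\beta)\big((1+\omega)x_j-\omega x_{j-1}\big)+b/\beta.$$

In exact arithmetic it satisfies [19, Section 2.2]

$$f(x_j)-f^*\le(1-\kappa^{-1/2})^j\Big(f(x_0)-f^*+\frac\alpha2\|x_0-x^*\|^2\Big).$$

Apply this separately in each eigendirection of $A$. The squared error in that direction is multiplied by at most $2(1-\kappa^{-1/2})^j$. This is below $1/4$ after $\lceil3\sqrt\kappa\rceil$ steps, which gives the contraction in both norms.

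Now round each iterate to $p^{-4}\mathbb Z^d$. For an eigenvalue $\lambda$, the recurrence has characteristic polynomial $z^2-\xi(1+\omega)z+\xi\omega$, where $\xi=1-\lambda/\beta\in[0,1-1/\kappa]$. Its discriminant is nonpositive, so both roots have modulus $\sqrt{\xi\omega}\le1$. A rounding error therefore grows by at most a factor $j+1$ in $j$ steps.

The total rounding error is $O(\kappa\sqrt d\,p^{-4})$ in the Euclidean norm, and hence at most $p^{-2}$ in both norms. All iterates have norm at most $p^4$. So each product is with an integer vector $p^4x_j$ whose entries are bounded by $p^8$. ∎
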